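# Efficient Estimation of Semiparametric Copula Models near Perfect Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how strong the dependence in a semiparametric copula model can be before efficient estimation fails, and how the answer depends on the smoothness of the margins. We treat bivariate models whose marginal densities on $[0,1]$ are bounded away from zero and lie in a Hölder ball of order $r>1$. Kendall's $\tau$ satisfies $1-\tau\asymp n^{-a}$ with $a>1$. For the Clayton, Gumbel and Frank families, the copula parameter can be estimated with relative error $n^{-1/2}$ if and only if $a<r+1$. Its efficiency bound is a step function of $a$, with a jump at each point $r+1-1/(4k)$, $k=1,2,\dots$. For the scale parameter of the Gaussian family, the root-$n$ rate holds for $a<r+3/4$ and fails for $a>r+3/4$. Between the jumps we find the exact local minimax risk, for the copula parameter and for the marginal distribution functions, and we construct estimators that attain it. Knowing one margin leaves the jumps in place, whereas equality of the margins removes them.

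KEY WORDS: Copula; Higher-order orthogonality; Semiparametric efficiency; Strong dependence

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair with distribution function $C(F_1(x),F_2(y);\theta)$. The copula family is known, while $\theta$, $F_1$ and $F_2$ are not. Chen, Fan and Tsyrennikov (2006), henceforth CFT, estimate all three by sieve maximum likelihood. For fixed $\theta$ and Hölder-smooth marginal densities, they show under regularity conditions that the estimators are root-$n$ normal and efficient.

Two features of their work suggest our question. First, their method needs smooth margins, but the degree of smoothness does not appear in their bounds. For a fixed Gaussian copula, smoothness is known to be of no use in estimating $\theta$, because ranks already attain the bound (Klaassen and Wellner, 1997; Hoff, Niu and Wellner, 2014; Segers, van den Akker and Werker, 2014). Second, their simulations separate the estimators most sharply when dependence is strong. For a Clayton copula with $\tau=0.9$ and one known margin, their Table 1 reports mean squared errors of 0.68 for the MLE that knows both margins, 0.73 for the sieve MLE, and 2.09 for the rank-based two-step estimator of Genest, Ghoudi and Rivest (1995). Modifying the two-step estimator to use the known margin gives 35.07, against a fixed-$\theta$ asymptotic variance of 1.33.

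What, then, is smoothness of the margins worth when dependence is nearly perfect? We let $1-\tau\asymp n^{-a}$ with $a>1$, and take $r$-smooth marginal densities on $[0,1]$, with $r>1$, that are bounded away from zero. For $a>2$ the rankings of the $X_i$ and the $Y_i$ coincide with probability tending to one, so ranks are useless. We show that for the Clayton, Gumbel and Frank families the root-$n$ rate nevertheless survives for every $a<r+1$. The efficiency bound rises in infinitely many jumps, located at

$$a_k=r+1-\frac1{4k},\qquad k=1,2,\dots\tag{1}$$

For the Gaussian family, all root-$n$ information about the copula parameter is lost beyond the first of these points. The bound for the marginal distribution functions changes only at the same points, and it rises toward the variance of the empirical cdf.

The mechanism is as follows. The data scatter around the curve $y=F_2^{-1}(F_1(x))$ at distance of order $n^{-a}$. Between neighboring observations this curve can oscillate by $n^{-r-1}$, which is $\delta=n^{a-r-1}$ in units of the scatter. The oscillation acts as extra noise of unknown distribution. Its moment of order $2k$ matters once $\delta^{2k}\gg n^{-1/2}$, that is, once $a>a_k$. Each such moment adds one nuisance score.

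The efficiency results for copula models that we know of keep $\theta$ fixed. Besides those above, they include Bickel et al. (1993) and, for the margins, Segers, van den Akker and Werker (2008). Our methods draw on two other literatures.

The first concerns the error variance in regression with a rough mean (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). The exponent $1/4$ in $a_1$ is familiar there. We take from Shen et al. the idea of flat-topped bumps with moment-matched random heights. In that literature the error law is unknown and the main results are rates.

The second concerns higher-order orthogonality (Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). Mackey et al. and Jin, Mackey and Syrgkanis (2025) show that Gaussian noise obstructs such orthogonality in the partially linear model. Here we prove that the projected scores give the exact minimax constants of a copula model, in which the margins determine the curve, the design and the local noise level together.

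We do not treat $a\le1$, $r\le1$, more than two variables, or the constants at the points $a_k$ themselves. Our estimators differ from the sieve MLE, about which we make no claim in this regime.

Section 2 introduces the model and the estimators. Section 3 gives the bounds and shows that they are attained. Section 4 treats equal margins and a known margin, and Section 5 tabulates the bounds. Appendix A contains the proofs of the general results, and Appendix B the calculations for particular families.

## 2 The Model and the Estimators

### 2.1 Copulas near Perfect Dependence

Put $U=F_1(X)$ and $V=F_2(Y)$. We index the copulas by a scale $\sigma>0$, with $\sigma\to0$ corresponding to perfect positive dependence. The letter $C$ without a subscript denotes a finite constant.

**Assumption 1.** (1) Each $C_\sigma$ is exchangeable. (2) There is a $C^\infty$ function $s:(0,1)\to(0,\infty)$ with $|s'(u)|/s(u)\le C/\{u(1-u)\}$; let $\Psi$ be a primitive of $1/s$. (3) There is a density $g$ such that, for small $\sigma$, the law of $(U,\{\Psi(V)-\Psi(U)\}/\sigma)$ is within total variation distance $C\sigma$ of the law of $(U,\varepsilon)$, where $\varepsilon\sim g$ is independent of $U$.

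**Assumption 2.** The density $g$ is even, positive and $C^\infty$, and every derivative of $\log g$ grows at most polynomially. For some $q\ge1$, we have $-\log g(e)\ge|e|^q/C-C$ and $|(\log g)'(e)|\le C(1+|e|)^{q-1}$.

**Proposition 1.** The following families satisfy Assumptions 1 and 2.

| Family | $\sigma$ | $\Psi(u)$ | $s(u)$ | $g$ |
|---|---|---|---|---|
| Clayton | $1/\theta$ | $\log u$ | $u$ | standard logistic |
| Gumbel | $1/\theta$ | $-\log(-\log u)$ | $-u\log u$ | standard logistic |
| Frank | $1/\theta$ | $u$ | $1$ | standard logistic |
| Gaussian, $\theta>0$ | $\sqrt{1-\theta^2}$ | $\Phi^{-1}(u)$ | $\Phi'(\Phi^{-1}(u))$ | standard normal |

The standard formulas for Kendall's $\tau$ give $1-\tau\asymp\sigma$ in all four cases. We estimate $\log\sigma$, so errors are relative errors in $\sigma$.

Let $\|\cdot\|_r$ be the Hölder norm of order $r$. It bounds the derivatives up to order $\lceil r\rceil-1$, and the Hölder seminorm of the last of these with exponent $r-\lceil r\rceil+1$.

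**Assumption 3.** (1) For some $r>1$ and $L>1$, the marginal densities $f_1,f_2$ belong to the set $\mathcal F$ of densities on $[0,1]$ with $\|f\|_r<L$ and $\inf f>1/L$. (2) For some $a>1$, we have $\sigma\in\Sigma_n=[n^{-a}/2,\,2n^{-a}]$.

We put $a_0=1$ and define $a_k$ by (1) for $k\ge1$.

### 2.2 The Estimators

Fix $k\ge0$. Let $\phi(e)=\sum_l\alpha_l\cos(\omega_le)$ be a finite sum satisfying

$$E\,\varepsilon\phi'(\varepsilon)=1,\qquad E\phi^{(2j)}(\varepsilon)=0,\quad j=0,\dots,k.\tag{2}$$

Split the data into two pilot samples of size $m=\lfloor n/\log n\rfloor$ and a main sample of size $N=n-2m$. Write $\mathbb P_N$ for averages over the main sample.

From the $Y$'s of the first pilot sample, compute the empirical cdf $\tilde F$ and a kernel density estimate $\tilde f$. The kernel is smooth, compactly supported and of order at least $r$. The bandwidth is $\lambda=n^{-(r+1)/(4r)}$.

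Next divide the $x$-axis $[0,1]$ into cells of length $h=1/\lceil n^{1-c}\rceil$, for a small constant $c>0$. On each cell, fit a polynomial of degree $\lceil r\rceil$ to the second pilot sample by least squares. For observation $i$ of the main sample, the fitted value is $\hat Y_i=\sum_jw_{ij}Y_j$. Set

$$\tilde U_i=\tilde F(Y_i),\qquad R_i=\frac{\tilde f(Y_i)}{s(\tilde U_i)}(Y_i-\hat Y_i),\qquad \phi_i(e)=\sum_l\frac{\alpha_l\cos(\omega_le)}{\prod_j\hat g(\omega_lw_{ij})},$$

where $\hat g$ is the characteristic function of $g$. The denominators remove the bias caused by the noise in $\hat Y_i$, as in corrected scores for measurement error (Stefanski, 1989).

For $A\in C_c^\infty(0,1)$, let $\beta_A(u)$ be $A(u)+\int_0^uAs'/s$, centered to have integral zero. Define

$$S_A(t)=\mathbb P_N\big[A(\tilde U_i)\,\phi_i(R_i\exp(-t))+\beta_A(\tilde U_i)\big].$$

A preliminary estimate is $\tilde\sigma^2=\mathbb P_N[A_0(\tilde U_i)R_i^2]/\{E\varepsilon^2\,\mathbb P_NA_0(\tilde U_i)\}$, where $A_0\in C_c^\infty(0,1)$ is nonnegative and nonzero.

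Given a weight $A$ with $\int A=1$, let $\log\hat\sigma$ be the smallest root of $S_A$ within distance $n^{-3c/4}/2$ of $\log\tilde\sigma$. Given another weight $A$ with $\int A=0$, and a point $y\in(0,1)$, let

$$\hat F_2(y)=\mathbb P_N1\{Y_i\le y\}+S_A(\log\hat\sigma).$$

The estimators take arbitrary values when these expressions are undefined. By exchangeability, $F_1$ is handled in the same way.

## 3 Asymptotic Normality and Efficiency

### 3.1 The Efficiency Bounds

Let $\chi(e)=-1-eg'(e)/g(e)$ be the scale score of $g$, and define

$$J_k=\min_{\gamma_1,\dots,\gamma_k}E\Big\{\chi(\varepsilon)-\sum_{j=1}^k\gamma_j\frac{g^{(2j)}(\varepsilon)}{g(\varepsilon)}\Big\}^2.\tag{3}$$

Let $\mathcal L_2^0$ be the space of square-integrable functions on $(0,1)$ with integral zero. For $b\in\mathcal L_2^0$, put $B(u)=\int_0^ub$ and $Db=b-Bs'/s$. By Hardy's inequality, $D:\mathcal L_2^0\to\mathcal L_2$ is bounded. For $v\in\mathbb R$ and $J\ge0$, define

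$$\|(v,b)\|_J^2=\int_0^1b^2+J\int_0^1(v-Db)^2,$$

$$\mathcal V_\sigma(J)=\sup_{v,b}\frac{v^2}{\|(v,b)\|_J^2},\qquad \mathcal V_F(u;J)=\sup_{v,b}\frac{B(u)^2}{\|(v,b)\|_J^2}.$$

Here $v$ perturbs $\log\sigma$, $B$ perturbs both margins, and $v-Db$ is the resulting change in the logarithm of the local scatter. Note that $\mathcal V_\sigma(0)=\infty$ and $\mathcal V_F(u;0)=u(1-u)$.

Let $\rho$ be either $\log\sigma$ or $F_2(y)$, with $y\in(0,1)$ fixed. Accordingly, let $\mathcal V(J)$ be $\mathcal V_\sigma(J)$ or $\mathcal V_F(F_2(y);J)$. Let $\ell$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$, and let $Z\sim\mathcal N(0,1)$.

**Theorem 1.** Suppose that Assumptions 1–3 hold and $a>a_k$. Let $\mathcal G$ be any $\|\cdot\|_r$-neighborhood of a pair $(f_1^o,f_2^o)$ in $\mathcal F^2$. Then

$$\liminf_{n\to\infty}\ \inf_{\hat\rho}\ \sup_{\sigma\in\Sigma_n,\ (f_1,f_2)\in\mathcal G}E\,\ell\{\sqrt n(\hat\rho-\rho)\}\ \ge\ E\,\ell\{\mathcal V(J_k)^{1/2}Z\}.$$

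The right side is evaluated at $f_2^o$, and is read as $\sup\ell$ if $\mathcal V(J_k)=\infty$.

**Theorem 2.** Suppose that Assumptions 1–3 hold, $a<a_{k+1}$ and $J_k>0$. Then the tuning quantities of Section 2.2 can be chosen, with $A$ and $\phi$ changing slowly with $n$, so that

$$\sqrt n(\hat\rho-\rho)/\mathcal V(J_k)^{1/2}\Rightarrow\mathcal N(0,1)$$

uniformly over $\sigma\in\Sigma_n$ and $(f_1,f_2)\in\mathcal F^2$.

Thus $\mathcal V(J_k)$ is the exact efficiency bound on the step $a_k<a<a_{k+1}$.

### 3.2 Estimation of the Copula Parameter

**Proposition 2.** (i) For logistic $g$,

$$J_k=\frac43\sum_{i>k}\Big\{\frac1{(2i-1)^2}-\frac1{(2i+2)^2}\Big\}.$$

In particular $J_0=(\pi^2+3)/9$, the sequence is strictly decreasing, and $J_k\sim1/(2k^2)$.

(ii) For standard normal $g$, $J_0=2$ and $J_k=0$ for all $k\ge1$.

(iii) For every non-normal $g$ satisfying Assumption 2, $J_k>0$ for all $k$.

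**Proposition 3.** For $J>0$, the function $\mathcal V_\sigma(J)$ is strictly decreasing, and

$$1/J\le\mathcal V_\sigma(J)\le1/J+\mathrm{Var}\{\log s(U)\}.$$

It equals $1/J$ for the Frank family, $1/J+1/2$ for the Gaussian family, and $1/J+1$ for the Clayton family.

The next result follows directly from Theorems 1–2 and Propositions 1–3.

**Corollary 1.** Suppose that Assumption 3 holds.

(i) For the Clayton, Gumbel and Frank families, $\log\sigma$ has a uniformly root-$n$ consistent estimator if and only if $a<r+1$. The efficiency bound has a strictly positive jump at every $a_k$, $k\ge1$.

(ii) For the Gaussian family, the bound equals 1 if $a<r+3/4$. There is no uniformly root-$n$ consistent estimator if $a>r+3/4$.

(iii) For any family satisfying Assumptions 1–2 with non-normal $g$, root-$n$ estimation is possible for every $a<r+1$.

### 3.3 Estimation of the Marginal Distributions

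**Proposition 4.** For the Frank and Clayton families, respectively,

$$\mathcal V_F(u;J)=\frac{u(1-u)}{1+J},\qquad \mathcal V_F(u;J)=\frac{u(1-u)+J(u\log u)^2}{1+J}.$$

For the Gaussian family, with $z=\Phi^{-1}(u)$ and orthonormal Hermite polynomials $H_j$,

$$\mathcal V_F(u;J)=\Phi'(z)^2\Big\{1+\frac{z^2}2+\sum_{j\ge2}\frac{H_j(z)^2}{(1+J)j+1}\Big\}.$$

Taking $v=0$ in the supremum shows that $\mathcal V_F(u;J)\ge u(1-u)/(1+J\|D\|^2)$. By Theorem 1, the empirical cdf is therefore efficient when $a\ge r+1$ for the three Archimedean families, and when $a>r+3/4$ for the Gaussian family.

**Remark 1.** CFT observe that, as positive dependence grows, one coordinate has less to add about the distribution of the other. At perfect dependence it adds nothing, but the bounds do not converge to that value. For the Frank family on the first step, the bound is $u(1-u)/(1+J_0)$ with $1+J_0\approx2.43$. So $n$ almost perfectly dependent pairs are worth more than $2n$ independent draws from the margin. The reason is that the scatter around the curve is proportional to $1/f_2$, and so measures the density directly.

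## 4 Estimation with Restrictions on Marginals

In this section the suprema and the uniformity statements refer to the restricted model.

### 4.1 Equal but Unknown Margins

**Proposition 5.** Suppose that Assumptions 1–3 hold and $f_1=f_2$. Then for every $a>1$, the conclusions of Theorems 1 and 2 hold with $J_0$ in place of $J_k$. The estimators use $k=0$, $\hat Y_i=X_i$ and $\phi_i=\phi$.

For the four families, this restriction therefore has no value on the first step, while for $a\ge r+1$ it improves the rate.

### 4.2 Models with a Known Margin

**Proposition 6.** Suppose that Assumptions 1–3 hold and $F_2$ is known. Then Theorems 1 and 2 hold for $\rho=\log\sigma$ with $1/J_k$ in place of $\mathcal V(J_k)$. The estimator uses $F_2,f_2$ in place of $\tilde F,\tilde f$, and omits $\beta_A$. If both margins are known, the bound is $1/J_0$ for every $a>1$.

One known margin is thus as good as two for $1<a<r+3/4$. For the four families it is strictly worse when $a>r+3/4$.

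## 5 Numerical Values of the Bounds

The table evaluates the bounds for the Clayton family. The last column refers to the model with both margins unknown. It is the bound for $F_2$ at its median, divided by the variance of the empirical cdf.

| $k$ | Range of $a$ | $J_k$ | $\log\sigma$, one margin known | $\log\sigma$, both unknown | $F_2$, relative |
|---|---|---|---|---|---|
| 0 | $(1,\ r+3/4)$ | 1.430 | 0.70 | 1.70 | 0.69 |
| 1 | $(r+3/4,\ r+7/8)$ | 0.180 | 5.56 | 6.56 | 0.92 |
| 2 | $(r+7/8,\ r+11/12)$ | 0.069 | 14.53 | 15.53 | 0.97 |
| 3 | $(r+11/12,\ r+15/16)$ | 0.036 | 27.51 | 28.51 | 0.98 |

The simulation designs of CFT have $1-\tau>1/n$, so our theorems do not cover them. The first row nevertheless agrees with their finding that one known margin is almost as good as two.

## Appendix A. Mathematical Proofs

Constants and order symbols are uniform over the parameter set. Put $\iota=1$ if $\rho=\log\sigma$, and $\iota=0$ if $\rho=F_2(y)$. With $u=F_2(y)$, the derivative of $\rho$ is $\dot\rho(v,b)=\iota v+(1-\iota)B(u)$. Integration by parts shows that the adjoint of $D$ satisfies $D^*A=\beta_A$ for $A\in C_c^\infty(0,1)$.

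**Lemma A.1.** For $J>0$,

$$\mathcal V(J)=\min_{A\in\mathcal L_2:\ \int A=\iota}\Big[\frac1J\int A^2+\int\big\{D^*A+(1-\iota)(1_{[0,u]}-u)\big\}^2\Big],$$

and a minimizer can be chosen $\mathcal L_2$-continuous in $u$.

**Proof.** Let $\beta$ be the function in braces. For admissible $A$, we have $\dot\rho(v,b)=\int A(v-Db)+\int\beta b$. The Cauchy–Schwarz inequality then shows that $\mathcal V(J)$ is at most the objective.

Since $D$ is bounded, $\|\cdot\|_J$ is equivalent to the usual norm on $\mathbb R\times\mathcal L_2^0$. Let $(v^*,b^*)$ be the Riesz representer of $\dot\rho$. It is continuous in $u$. Put $A=J(v^*-Db^*)$. Testing the representation with $b=0$ gives $\int A=\iota$, and testing it with $v=0$ gives $\beta=b^*$. The objective at this $A$ equals $\|(v^*,b^*)\|_J^2=\mathcal V(J)$. □

By Assumption 1(3) and maximal coupling, we may construct i.i.d. triples $(U_i,V_i,\varepsilon_i)$, with $\varepsilon_i\sim g$ independent of $U_i$, such that

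$$\Psi(V_i)=\Psi(U_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{4}$$

outside an event of probability $Cn\sigma=o(1)$.

**Lemma A.2.** Let $a<a_{k+1}$, let $c$ be small enough, and fix $A$ and a function $\phi$ satisfying (2). Put $t_0=\log\sigma$. Then $\log\tilde\sigma-t_0=O_P(n^{-c}\log n)$. Moreover, uniformly in $|t-t_0|\le n^{-3c/4}$,

$$S_A(t)=(t_0-t)\Big\{\int A+o_P(1)\Big\}+\mathbb P_N[A(U)\phi(\varepsilon)+\beta_A(U)]+o_P(n^{-1/2}).$$

**Proof.** Write $F=F_2$, $f=f_2$ and $T=F^{-1}\circ F_1$. Then $\|T\|_{r+1}\le C$. Put

$$Y_i^\circ=T(X_i)=F^{-1}(U_i),\qquad \varsigma=s(F)/f,\qquad \tilde\varsigma=s(\tilde F)/\tilde f.$$

Near 0 and 1, the weights $A$ and $A_0$ vanish and $\beta_A$ is constant. Hence the estimates below are needed only on a fixed compact subinterval of $(0,1)$.

Let $\bar\delta=n^ah^{r+1}$. The condition $a<a_{k+1}$ means that $(2k+2)(r+1-a)>1/2$. We can therefore choose $c\le1/4$ so that

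$$\bar\delta^{\,2}=O(n^{-c}),\qquad \bar\delta^{\,2k+2}=o(n^{-1/2}).\tag{5}$$

*Step 1: the residuals.* Let $\mathcal D$ be the $\sigma$-field generated by the first pilot sample and all the $X$'s. Bernstein's inequality and union bounds show that the following $\mathcal D$-measurable conditions hold with probability tending to one. We work on this event.

- Each cell contains at most $Cn^c$ main observations.
- The Gram matrices of the polynomial fits are uniformly well conditioned after rescaling, so $\sum_j|w_{ij}|\le C$ and $\sum_jw_{ij}^2\le Cn^{-c}\log n$.
- We have $\|\tilde f-f\|_\infty=o(n^{-1/4})$, $\|\tilde f'\|_\infty\le C/\lambda$ and $\|\tilde F-F\|_\infty\le m^{-1/2}\log n$.
- The increments of $\tilde F$ over intervals of length $1/n$ are at most $Cm^{-1}\log n$.
- Each interval of length $\lambda$ contains at most $Cn\lambda$ of the points $Y_i^\circ$.

With probability tending to one, (4) also holds and $\max|\varepsilon_i|\le C\log n$. A Taylor expansion of $F^{-1}\circ\Psi^{-1}$ then gives

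$$Y_i=Y_i^\circ+\sigma\varsigma(Y_i^\circ)\varepsilon_i+O(\sigma^2\log^2n).$$

Within a cell, $\varsigma(Y_j^\circ)$ varies by $O(h)$. Also $|Y_i-Y_i^\circ|\le1/n$, so evaluating $\tilde F$ and $\tilde f$ at $Y_i^\circ$ rather than $Y_i$ changes them by $o(n^{-1/2}/\log n)$. Hence, uniformly in $i$,

$$R_i/\sigma=\exp(\kappa_i)\,(\varepsilon_i-\bar\varepsilon_i+\delta_i)+o(n^{-1/2}),\tag{6}$$

where

$$\kappa_i=\log\frac{\varsigma(Y_i^\circ)}{\tilde\varsigma(Y_i^\circ)},\qquad \bar\varepsilon_i=\sum_jw_{ij}\varepsilon_j,\qquad \delta_i=\frac{T(X_i)-\sum_jw_{ij}T(X_j)}{\sigma\varsigma(Y_i^\circ)}.$$

We have $\max|\kappa_i|=o(n^{-1/4})$. The fit reproduces polynomials of degree $\lceil r\rceil$, so $|\delta_i|\le C\bar\delta$.

Now square (6) and average with the weights $A_0(\tilde F(Y_i^\circ))$. The terms $\varepsilon_i^2-E\varepsilon^2$ and $\varepsilon_i(\delta_i-\bar\varepsilon_i)$ contribute $O_P(n^{-1/2})$. The terms $(\delta_i-\bar\varepsilon_i)^2$ contribute $O_P(n^{-c}\log n)$. This proves the claim about $\tilde\sigma$.

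The functions $A$, $\beta_A$ and $\phi_i$ are uniformly bounded and Lipschitz. With $z=t_0-t$ and $A_i=A(\tilde F(Y_i^\circ))$, it follows that

$$S_A(t)=W(z)+\mathbb P_N\beta_A(\tilde F(Y_i^\circ))+o_P(n^{-1/2}),$$

where

$$W(z)=\mathbb P_N\big[A_i\,\phi_i\{\exp(z+\kappa_i)(\varepsilon_i-\bar\varepsilon_i+\delta_i)\}\big].$$

*Step 2: the conditional mean.* Write $\omega_l(x)=\omega_l\exp(x)$. By symmetry of $g$, the expectation of $\phi_i\{\exp(x)(\varepsilon_i-\bar\varepsilon_i+\delta_i)\}$ given $\mathcal D$ is

$$M_i(x)=\sum_l\alpha_l\cos\{\omega_l(x)\delta_i\}\,\hat g\{\omega_l(x)\}\prod_j\frac{\hat g\{\omega_l(x)w_{ij}\}}{\hat g(\omega_lw_{ij})}.$$

Thus $M_i(0)=\int\phi(e+\delta_i)g(e)\,de$. As a function of $\delta_i$, this has vanishing derivatives of orders $0,\dots,2k+1$ at zero, by (2) and symmetry. By (5), $M_i(0)=o(n^{-1/2})$.

Next, $\mu_i=M_i'(0)$ satisfies

$$\mu_i=E\varepsilon\phi'(\varepsilon)+O\Big(\delta_i^2+\sum_jw_{ij}^2\Big)=1+O(n^{-c}\log n),$$

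and $M_i''$ is bounded near zero. Therefore

$$E\{W(z)\mid\mathcal D\}=z\Big\{\int A+o_P(1)\Big\}+\mathbb P_N[A(U_i)\mu_i\kappa^\circ(Y_i^\circ)]+o_P(n^{-1/2}),$$

where $\kappa^\circ=(\tilde f-f)/f-(s'/s)(F)\,(\tilde F-F)$ is the linearization of $\log(\varsigma/\tilde\varsigma)$.

*Step 3: the pilot error cancels.* The $\mu_i$ do not depend on the first pilot sample. Condition on the $X$'s of the other two samples. Then $\mathbb P_N[A(U_i)(\mu_i-1)\kappa^\circ(Y_i^\circ)]$ is an average of $m$ i.i.d. terms. They are bounded by $Cn^{-c}\log n$, by the last condition in Step 1. Their mean is $O(\lambda^r)=o(n^{-1/2})$, because $r>1$. So this average is $o_P(n^{-1/2})$.

Now condition on the first pilot sample instead, and write $\mathbb P_m$ for averages over it. We obtain

$$\begin{aligned}\mathbb P_N[A(U_i)\kappa^\circ(Y_i^\circ)]&=\int A(F)(\tilde f-f)\,dy-\int\frac{As'}s(F)\,(\tilde F-F)\,dF+o_P(n^{-1/2})\\&=\mathbb P_m\beta_A(V)+o_P(n^{-1/2}).\end{aligned}$$

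The second equality uses the bias bound $O(\lambda^r)$, and the fact that kernel smoothing changes $A\circ F$ by $O(\lambda)$ uniformly. In the same way,

$$\begin{aligned}\mathbb P_N\beta_A(\tilde F(Y_i^\circ))&=\mathbb P_N\beta_A(U)+\int\beta_A'(F)(\tilde F-F)\,dF+o_P(n^{-1/2})\\&=\mathbb P_N\beta_A(U)-\mathbb P_m\beta_A(V)+o_P(n^{-1/2}).\end{aligned}$$

The two pilot averages cancel.

*Step 4: the fluctuations.* Put $\bar W(z)=W(z)-E\{W(z)\mid\mathcal D\}$. First condition on $\mathcal D$ and on the errors of the second pilot sample. The summands of $W(0)-\mathbb P_N[A(U)\phi(\varepsilon)]$ are then independent, and their average second moment is $o_P(1)$. So this difference equals its conditional mean up to $o_P(n^{-1/2})$.

That conditional mean is $\mathbb P_N[A_iG_i(\bar\varepsilon_i-\delta_i)]$, where $G_i$ is a $\mathcal D$-measurable even function with bounded second derivative. Given $\mathcal D$, each of its summands has variance at most

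$$CE\{(\bar\varepsilon_i-\delta_i)^4\mid\mathcal D\}\le Cn^{-2c}\log^2n.$$

Different cells are conditionally independent, and each cell has at most $Cn^c$ summands. The conditional variance of the average is therefore $O(n^{-1-c}\log^2n)$. Hence

$$\bar W(0)=\mathbb P_N[A(U)\phi(\varepsilon)]+o_P(n^{-1/2}).$$

Independence of the cells also gives $E\{\bar W'(z)^2\mid\mathcal D\}\le Cn^{c-1}$. Integrating $|\bar W'|$ over $|z|\le n^{-3c/4}$ yields

$$\sup_z|\bar W(z)-\bar W(0)|=O_P(n^{-1/2-c/4}).$$

Together with Steps 2 and 3, this proves the lemma. □

**Proof.** (**Theorem 2**): Take $\int A=1$. By Lemma A.2, with probability tending to one the continuous function $S_A$ changes sign on the search interval. Every root there satisfies

$$\log\hat\sigma-\log\sigma=\mathbb P_N[A(U)\phi(\varepsilon)+\beta_A(U)]+o_P(n^{-1/2}).$$

Now take $\int A=0$. The difference $1\{V\le u\}-1\{U\le u\}$ has mean zero and variance $o(1)$. Lemma A.2 therefore gives

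$$\hat F_2(y)-u=\mathbb P_N[A(U)\phi(\varepsilon)+\beta_A(U)+1\{U\le u\}-u]+o_P(n^{-1/2}).$$

In both cases the summands are bounded. Their variance is the objective of Lemma A.1 with $E\phi(\varepsilon)^2$ in place of $1/J$.

Integration by parts shows that (2) says the following: $\phi$ has inner product 1 with $\chi$ in $\mathcal L_2(g)$, and is orthogonal to $g^{(2j)}/g$ for $j=0,\dots,k$. The least value of $E\phi(\varepsilon)^2$ under these constraints is $1/J_k$. It is attained by the residual in (3) divided by $J_k$, which is an even function.

Finite cosine sums are dense among the even functions in $\mathcal L_2(g)$, and $C_c^\infty(0,1)$ is dense in $\mathcal L_2$. A dense subspace is also dense in any nonempty closed affine subspace of finite codimension. So for any $\eta>0$ there are admissible $\phi$ and $A$ whose variance is within $\eta$ of $\mathcal V(J_k)$.

For $F_2(y)$, the optimal weight depends continuously on $u$. We attach an approximating weight to each point of a fine finite grid, and use the grid point nearest to $\tilde F(y)$. This choice is independent of the main sample.

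The central limit theorem now applies uniformly, and $N/n\to1$. Letting $\eta\to0$ slowly enough with $n$ completes the proof. □

**Proof.** (**Theorem 1**): We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each real $t$,

$$\log\frac{dP_{n,t}}{dP_{n,0}}=t\Delta_n-\frac{t^2I}2+o_P(1),\qquad \Delta_n\Rightarrow\mathcal N(0,I),\qquad I>0,$$

and that $\sqrt n\{\rho_n(t)-\rho_n(0)\}\to t\dot\rho$. Then for any estimators, the supremum over finite sets of $t$ of the lower limit of the maximal risk is at least $E\ell(\dot\rho I^{-1/2}Z)$.

*Step 1: a family of margins.* Put $\sigma=n^{-a}$. Fix the following objects:

- a number $v$ and a function $B\in C_c^\infty(0,1)$, with $b=B'$ and $(v,b)\ne0$;
- coefficients $\gamma_j$ attaining the minimum in (3);
- a compact interval $\mathcal K\subset\Psi((0,1))$;
- a function $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$.

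Let $\Gamma=(B/s)\circ\Psi^{-1}$, extended by zero, so that $\Gamma'=(Db)\circ\Psi^{-1}$. Put

$$\Theta_t(z)=z+tn^{-1/2}\Gamma(z),\qquad d=v-\Gamma',\qquad \sigma_t=\sigma\exp(tvn^{-1/2}).$$

Divide $\mathcal K$ into cells $[z_l,z_l+h)$, now of length $h\asymp n^{-1-c}$. For $k\ge1$, let $\delta=n^{c-1/(4k)}$ and

$$\Omega(z)=\sigma\sum_lx_l\,\psi\{(z-z_l)/h\},\qquad |x_l|\le k\delta.$$

For $k=0$, take $\Omega=0$ and $\delta=n^{-c}$.

Since $a>a_k$, we can choose $c>0$ so that $\delta\to0$ and, when $k\ge1$, $\sigma\delta h^{-r-1}\to0$. Then $\|\Omega\|_{r+1}\to0$ and $\|\Omega'\|_\infty=o(h^r)=o(1/n)$.

Define the margins by

$$\Psi\circ F_1=\Theta_t\circ(\mathrm{id}+\Omega)\circ\Psi\circ F_1^o,\qquad \Psi\circ F_2=\Theta_t\circ\Psi\circ F_2^o.$$

For bounded $t$ and large $n$, their densities lie in $\mathcal G$ whatever the $x_l$, and $\sigma_t\in\Sigma_n$. The target does not depend on the $x_l$, and it equals $\rho_n(0)+tn^{-1/2}\dot\rho(v,b)+O(1/n)$.

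*Step 2: reduction to a regression.* The data are equivalent to $\xi_i=\Psi(F_1^o(X_i))$ and $\xi_i'=\Psi(F_2^o(Y_i))$. Let $p$ be the density of $\Psi(U)$, and let $p_t=(p\circ\Theta_t)\Theta_t'$.

The variable $\zeta=\xi+\Omega(\xi)$ has density $p_t$. Hence the law of $\xi$ is within total variation distance $C(\sigma+\|\Omega'\|_\infty)=o(1/n)$ of $p_t$.

By Assumption 1(3), at a cost $O(\sigma)$ we may suppose that $\Theta_t(\xi')=\Theta_t(\zeta)+\sigma_t\varepsilon$. Put $m_t=\exp(tvn^{-1/2})/\Theta_t'$. The map from $e=(\xi'-\zeta)/\{\sigma m_t(\xi)\}$ to $\varepsilon$ fixes zero. Its derivative lies in $[1/2,2]$ and equals $1+O\{\sigma(1+|e|)\}$. By Assumption 2, the conditional law of $e$ is therefore within $O(\sigma)$ of $g$.

All these errors are $o(1/n)$ per observation, and the loss is bounded. So we may work in the model

$$\xi_i\sim p_t,\qquad e_i:=\frac{\xi_i'-\xi_i}\sigma=x_{l(i)}\psi_i+m_t(\xi_i)\varepsilon_i.$$

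Here $l(i)$ is the cell containing $\xi_i$, and $\psi_i=\psi\{(\xi_i-z_{l(i)})/h\}$, with $\psi_i=0$ outside $\mathcal K$. Note that $\log m_t=tn^{-1/2}d+O(1/n)$.

*Step 3: a prior on the heights.* Let $\mu$ be uniform on the $2k+1$ points $j\delta$, $|j|\le k$. By Lagrange interpolation there is a signed measure $\nu$ on these points such that

$$\int Q\,d\nu=-\sum_{j=1}^k\gamma_jQ^{(2j)}(0)\tag{7}$$

for all polynomials $Q$ of degree at most $2k$. It has total mass zero and total variation $O(\delta^{-2k})$. By Taylor's theorem, (7) holds for smooth $Q$ with error $O(\delta\sup_{|x|\le k\delta}|Q^{(2k+1)}(x)|)$.

Draw the $x_l$ independently from $\mu+tn^{-1/2}d(z_l)\nu$. This is a probability measure for large $n$, because $n^{-1/2}\delta^{-2k}\to0$. Let $P_{n,t}$ be the resulting law of the data. The supremum in the theorem is at least the risk under $P_{n,t}$, up to $o(1)$.

*Step 4: local asymptotic normality.* The $\xi_i$ alone form a smooth parametric model with score $b(\Psi^{-1}(\xi_i))$ and information $\int b^2$.

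Now condition on the $\xi_i$. Group the observations by cell, and treat each observation outside $\mathcal K$ as a group by itself. The groups are independent. Since $nh=O(n^{-c})$, with probability tending to one their sizes are bounded by a constant, and all but $o_P(n)$ observations are alone in their group.

For a given group, put

$$L_t(x)=\prod_i\frac1{m_t(\xi_i)}\,g\Big(\frac{e_i-x\psi_i}{m_t(\xi_i)}\Big),\qquad Q_t=\int L_t\,d\{\mu+tn^{-1/2}d(z_l)\nu\}.$$

The term in $\nu$ is absent outside $\mathcal K$. Let

$$\Xi=C\prod_i(1+|e_i|)^C\exp\{C\delta(1+|e_i|)^q\}.$$

By Assumption 2, for $|x|\le k\delta$ we have $L_0(0)/L_t(x)\le\Xi$. Each derivative of fixed order of $L_t(x)$, with respect to $x$ and the $\log m_t(\xi_i)$, is at most $L_0(0)\Xi$ in absolute value. Every fixed moment of $\Xi$ under the density $L_0(0)$ is bounded for large $n$.

Write

$$Q_t-Q_0=\int(L_t-L_0)\,d\mu+tn^{-1/2}d(z_l)\int L_t\,d\nu.$$

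Expand the first term by Taylor's theorem and the second by (7). Since $Q_0/L_0(0)=1+O(\delta\Xi)$ and $L_0(0)/Q_0\le\Xi$, we obtain

$$\sqrt n\Big(\frac{Q_t}{Q_0}-1\Big)=tS+O(\delta\Xi^C),\qquad S=\sum_id(\xi_i)\chi(e_i)-d(z_l)\sum_{j=1}^k\gamma_j\frac{L_0^{(2j)}(0)}{L_0(0)}.$$

Under $P_{n,0}$, the variables $Q_t/Q_0-1$ of the different groups are conditionally independent with mean zero. Their absolute third moments sum to $O(n^{-1/2})$. Each is linear in $t$ up to an error of second moment $o(1/n)$.

For a group with one member, $L_0^{(2j)}(0)/L_0(0)=\psi_i^{2j}g^{(2j)}(e_i)/g(e_i)$. By the law of large numbers and a Riemann sum, $n^{-1}\sum ES^2$ therefore converges in probability to

$$I_1=\int_{\mathcal K}d^2p\cdot\int_0^1E\Big\{\chi(\varepsilon)-\sum_{j=1}^k\gamma_j\psi(w)^{2j}\frac{g^{(2j)}(\varepsilon)}{g(\varepsilon)}\Big\}^2dw+J_0\int_{\mathcal K^c}d^2p.$$

Lyapunov's theorem and the expansion of $\log(1+x)$ now give conditional local asymptotic normality with information $I_1$. The conditional limit does not depend on the $\xi_i$. Hence $P_{n,t}$ is locally asymptotically normal with information $I=\int b^2+I_1>0$.

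Apply the Hájek–Le Cam theorem. Then let $\mathcal K$ increase to $\Psi((0,1))$ and let $\psi$ increase to 1, so that $I\to\|(v,b)\|_{J_k}^2$. Finally take the supremum over $(v,b)$, noting that the functions $b$ used here are dense in $\mathcal L_2^0$. □

**Proof.** (**Propositions 5 and 6**): For equal margins, the construction in Theorem 1 with $k=0$ and $F_1^o=F_2^o$ stays in the model. In Lemma A.2, $T$ is the identity. Hence (6) holds with $\bar\varepsilon_i=\delta_i=0$, and (5) is not needed.

For known $F_2$, take $b=0$ in Theorem 1, so that only $F_1$ is perturbed. In Lemma A.2 we have $\kappa_i=0$, and Step 3 is not needed. The influence function is $A(U)\phi(\varepsilon)$, and we take $A$ close to 1 in $\mathcal L_2$.

If both margins are known, take $b=0$ and $k=0$ in the lower bound. In the estimator, use $k=0$, $\hat Y_i=T(X_i)$ and $\phi_i=\phi$. □

## Appendix B. Calculations for Particular Families

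**Proof.** (**Proposition 1**): Exchangeability and Assumption 2 are clear. In each case $s$ is positive and concave, so $-1/(1-u)\le s'/s\le1/u$.

It remains to bound the total variation distance. We use the conditional law of $e=\{\Psi(V)-\Psi(U)\}/\sigma$ given $U=u$. Write $G=1/\{1+\exp(-e)\}$, which is uniform under the logistic law.

*Clayton.* The conditional cdf is $\{1+\exp(-e)-u^\theta\}^{-1-\sigma}$ for $e<-\theta\log u$. On that range the density is at least $g(e)G^\sigma$. The distance is therefore at most

$$E(1-G^\sigma)+P(\sigma\varepsilon>-\log U)\le\sigma(1+E|\varepsilon|).$$

*Gumbel.* With $t=-\log u$, the conditional cdf is $G^{1-\sigma}\exp\{-t(G^{-\sigma}-1)\}$. Its derivative in $G$ is at least $1-\sigma-t(G^{-\sigma}-1)$. Averaging over $G$ and $u$ bounds the distance by $\sigma+\sigma/(1-\sigma)$.

*Frank.* The copula density is

$$\frac{\theta\{1-\exp(-\theta)\}\exp\{-\theta(u+v)\}}{[\exp(-\theta u)+\exp(-\theta v)-\exp\{-\theta(u+v)\}-\exp(-\theta)]^2}\ \ge\ \{1-\exp(-\theta)\}\,\theta g\{\theta(v-u)\}.$$

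The distance is at most $\exp(-\theta)+P(U+\sigma\varepsilon\notin[0,1])\le C\sigma$.

*Gaussian.* Here $e$ is conditionally normal with variance 1 and mean $-(1-\theta)\Phi^{-1}(u)/\sigma$. Since $(1-\theta)/\sigma\le\sigma$, the distance is at most $\sigma E|Z|$. □

**Proof.** (**Proposition 2**): (i) Put $w=2G-1$, which is uniform on $(-1,1)$. Then

$$g'/g=-w,\qquad dw/de=(1-w^2)/2,\qquad e=\log\frac{1+w}{1-w},\qquad \chi=we-1.$$

By induction, $g^{(j)}/g$ is a polynomial in $w$ of exact degree $j$ and of the parity of $j$. It has mean zero for $j\ge1$. So the functions in (3) span the Legendre polynomials $P_2,P_4,\dots,P_{2k}$.

Legendre's equation and an integration by parts give $E\{eP_j(w)\}=2/\{j(j+1)\}$ for odd $j$. The recurrence $(2j+1)wP_j=(j+1)P_{j+1}+jP_{j-1}$ then gives $E(\chi P_j)=2/\{(j-1)(j+2)\}$ for even $j\ge2$. Since $EP_j^2=1/(2j+1)$, the contribution of $P_j$ to $E\chi^2$ is

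$$\frac{4(2j+1)}{(j-1)^2(j+2)^2}=\frac43\Big\{\frac1{(j-1)^2}-\frac1{(j+2)^2}\Big\}.$$

The function $\chi$ is even with mean zero, so Parseval's identity proves the formula.

(ii) Here $\chi=e^2-1=g''/g$.

(iii) If $J_k=0$, then $-(eg)'=\sum_j\gamma_jg^{(2j)}$. Taking Fourier transforms gives $\hat g'=P\hat g$ for a polynomial $P$, so $\hat g$ is the exponential of a polynomial. By Marcinkiewicz (1939), a characteristic function of this form has an exponent of degree at most two. Hence $g$ is normal. □

**Proof.** (**Propositions 3 and 4**): Strict monotonicity of $\mathcal V_\sigma$ follows from Lemma A.1, because an admissible $A$ is nonzero. The lower bound comes from $b=0$. The upper bound comes from $A=1$, since $D^*1=\log s-\int\log s$.

For the Frank family $Db=b$, so $\|(v,b)\|_J^2=(1+J)\int b^2+Jv^2$. Both formulas follow.

For the Clayton family, integration by parts gives $\int(Db)^2=\int b^2$, an isometry familiar from Efron and Johnstone (1990). It also gives $\int Db=\int bb_0$, where $b_0(u)=1+\log u$ has mean zero and norm one. Write $b=xb_0+b_1$ with $b_1\perp b_0$. Then

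$$\|(v,b)\|_J^2=x^2+J(v-x)^2+(1+J)\int b_1^2.$$

This gives $\mathcal V_\sigma=1+1/J$. Since $\int_0^ub_0=u\log u$, it also gives

$$\mathcal V_F=(u\log u)^2+\frac{u(1-u)-(u\log u)^2}{1+J}.$$

For the Gaussian family, write $B(\Phi(z))=\Phi'(z)\sum_{j\ge0}x_jH_j(z)$. As functions of $z$,

$$b=-\sum_jx_j\sqrt{j+1}\,H_{j+1},\qquad Db=\sum_{j\ge1}x_j\sqrt j\,H_{j-1}.$$

Hence

$$\|(v,b)\|_J^2=x_0^2+2x_1^2+J(v-x_1)^2+\sum_{j\ge2}\{(1+J)j+1\}x_j^2,$$

and the Cauchy–Schwarz inequality gives both formulas. □
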